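# On the Learnability of Acyclic Probabilistic Finite Automata: A Short Proof

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Ron, Singer, and Tishby that their state-merging algorithm learns distinguishable *acyclic probabilistic finite automata* (APFAs) in KL-divergence and in polynomial time. The proof treats the original algorithm, with its single sample and an arbitrary order of merges. We compare the algorithm with a pruning of the sample that performs no statistical tests. Hoeffding's inequality applies directly to this pruning, and an induction shows that the algorithm reproduces it. No auxiliary automata are needed, and the resulting sample size is quadratic in the number of states.

## 1. INTRODUCTION

A basic way to learn a distribution on strings is to arrange a sample in a prefix tree and merge the nodes whose continuations look alike. Ron, Singer, and Tishby [11] proved that their algorithm of this kind, **Learn-Acyclic-PFA**, efficiently learns every APFA whose states generate noticeably different distributions. Some such restriction appears to be necessary, since Kearns *et al.* [8] showed that learning general APFAs is at least as hard as learning noisy parities.

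The difficulty in the analysis is that one sample is used throughout. The strings held by a node depend on earlier similarity tests, and those tests have already examined the continuations that are about to be tested again. In [11] this dependence is handled by a union bound over an exponentially large *reference class* of automata, built from dominant, non-dominant, major, and minor copies of the target's states. One induction matches the run of the algorithm to a member of this class. A second bounds the weight of the dominant copies. The chain rule for the KL-divergence then completes the proof.

In this paper we replace these constructions by three observations.

1. If every test were answered correctly, the strings held by a node in level $d$ would be determined by the first $d$ symbols of the sample strings. Given these symbols, the continuations are independent. This removes the reference class.
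2. Only a few sample strings are ever lost to nodes with low counts, and their number is bounded independently of the sample size. A likely transition is taken by more strings than this, so it cannot be lost. This removes the induction on weights.
3. The likelihood ratio can be bounded one whole string at a time. This removes the chain rule.

There is also no need to convert the target into a leveled automaton.

### 1.1. Other Related Work

Clark and Thollard [5] extended learnability in KL-divergence to automata with cycles, given a bound on the expected string length. Palmer and Goldberg [10] simplified that work by passing to the variation distance, from which a KL guarantee requires a further conversion. Both algorithms avoid the dependence described above by drawing new strings in each round. Guttman *et al.* [6] weakened the distinguishability assumption. Castro and Gavaldà [3] and Balle *et al.* [1] developed adaptive algorithms, and the latter also gave a formulation by statistical queries. More recently, Cipollone *et al.* [4] used level-by-level merging in reinforcement learning, and Baumgartner and Verwer [2] analyzed a streaming algorithm. These analyses concern other algorithms, and so do not give the theorem of [11]. Our proof needs no new samples, no separate phase for estimating probabilities, and no passage through another distance.

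Several ingredients are borrowed. From [11] we take the algorithm, the plan of isolating a *good sample*, the tolerance $\mu/4$, and the observation that merging preserves accurate statistics. Setting aside the rare parts of the target and paying for them by smoothing is done in [5, 11]. Exposing prefixes before continuations is an instance of the principle of deferred decisions (see [9]). Our contribution is the test-free pruning of Section 5.2 and its use in observations 1 and 2.

### 1.2. Organization of the Paper

Sections 2 and 3 fix the notation and the learning model, and Section 4 recalls the algorithm. Section 5 proves the theorem from two lemmas, whose proofs are in the Appendix. Section 6 notes the limits of the method.

## 2. PRELIMINARIES

Let $\Sigma$ be a nonempty finite alphabet, let $\zeta\notin\Sigma$ be a *final symbol*, and put $k=|\Sigma|+1$. A *probabilistic finite automaton* $M$ has a finite set of states $Q$, a starting state $q_0\in Q$, and a final state $q_f\notin Q$. In state $q$ it emits $\sigma\in\Sigma\cup\{\zeta\}$ with probability $\gamma(q,\sigma)$ and moves to the state $\tau(q,\sigma)$. It moves to $q_f$, and stops, exactly when it emits $\zeta$. It is an APFA if its transition graph is acyclic. Its *depth* is the greatest length of a string it generates, counting $\zeta$.

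We write $P^M_q(s)$ for the probability that the output of $M$, started at $q$, begins with $s$. Then $P^M=P^M_{q_0}$ is a distribution on $\Sigma^*\zeta$.

**Definition 2.1.** $M$ is *$\mu$-distinguishable* if for all distinct $q,q'\in Q$ there is a string $s$ with $|P^M_q(s)-P^M_{q'}(s)|\ge\mu$.

The only outside result in the proof of the theorem is Hoeffding's inequality [7]: in $r$ independent trials with success probability $p$, the fraction of successes is at least $p+a$ with probability at most $e^{-2ra^2}$, for every $a>0$. The same bound holds for the fraction being at most $p-a$.

## 3. THE LEARNING MODEL

The learner receives independent strings generated by a $\mu$-distinguishable APFA $M$. It is given $\Sigma$, $\mu$, an accuracy $\varepsilon$, a confidence parameter $\delta$, a bound $n$ on $|Q|$, and a bound $D$ on the depth. The last is not an extra assumption, since $D=n$ is always valid. We may assume that $\varepsilon,\delta\le1$.

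**Definition 3.1.** An APFA $\widehat M$ is an *$\varepsilon$-good* hypothesis for $M$ if

$$\mathcal D_{KL}[P^M\,\|\,P^{\widehat M}]=\sum_{x\in\Sigma^*\zeta}P^M(x)\ln\frac{P^M(x)}{P^{\widehat M}(x)}\le\varepsilon .$$

## 4. THE LEARNING ALGORITHM

### 4.1. An Informal Description of the Algorithm

The algorithm of [11] works down the prefix tree of the sample. In each level it merges nodes that hold many strings and have nearly equal statistics. At the end it collects the sparsely visited nodes of each level into one node, and it turns the counts into smoothed probabilities.

### 4.2. A Formal Description of the Algorithm

Let $S$ be a sample of $m$ strings, in which repetitions count as different members. Its prefix tree has the root in level $0$. The word *node* will exclude the leaves, which are entered by $\zeta$.

A node $v$ *holds* the set $S(v)$ of sample strings whose paths pass through it. Let $m_v=|S(v)|$, and let $m_v(s)$ be the number of these strings whose continuation from $v$ begins with $s$. The node is *heavy* if $m_v\ge m_0$, and *light* otherwise. Two nodes $u,v$ are *similar* if

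$$|m_u(s)/m_u-m_v(s)/m_v|<\mu/2\quad\text{for every string } s.$$

To *fold* two nodes of one level is to replace them by a single node, which receives the edges entering either, and to overlay the two trees below them, adding the counts.

**Algorithm Learn-Acyclic-PFA**

1. Build the prefix tree of $S$.
2. For $d=1,\dots,D-1$: while level $d$ contains two similar heavy nodes, fold any such pair.
3. Merge the leaves into the final state. For $d=1,\dots,D$, merge the light nodes of level $d$ into a node $small(d)$, creating it if there are none. Direct each missing $\zeta$-edge to the final state, and each other missing edge out of a level $d<D$ to $small(d+1)$.
4. Output the APFA $\widehat M$ on this graph with
$$\hat\gamma(v,\sigma)=(1-k\gamma_{min})\,m_v(\sigma)/m_v+\gamma_{min}.$$
The node $small(D)$ always emits $\zeta$. Any other node with $m_v=0$ emits a uniformly random symbol.

While level $d$ is processed, its nodes are the roots of disjoint trees, and the sets held in earlier levels do not change. When the level is finished, the $\sigma$-child of each of its nodes $v$ therefore holds exactly the members of $S(v)$ whose next symbol is $\sigma$. In particular, the children of light nodes are light, so Step 3 leaves one edge per node and symbol.

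As in [11], the values of $m$, $m_0$, and $\gamma_{min}$ are chosen in the analysis.

*A note on $D$.* The pseudo-code in [11] sets $D$ to the depth of the sample tree, whereas its analysis uses the depth of the target. We use the given bound, which only lengthens the chain of nodes $small(d)$. The theorem requires this reading. Consider the $\frac12$-distinguishable target that generates $bbb\zeta$ with a tiny probability and $a\zeta$ otherwise. Its sample tree will most likely have depth two, and a hypothesis of that depth has infinite divergence.

## 5. ANALYSIS OF THE LEARNING ALGORITHM

**Theorem 1** (Ron, Singer, and Tishby [11]). *Let $\mu,\varepsilon,\delta>0$, and let $M$ be a $\mu$-distinguishable APFA with at most $n$ states and depth at most $D$. With probability at least $1-\delta$, the output of* **Learn-Acyclic-PFA** *is an $\varepsilon$-good hypothesis for $M$. The algorithm runs in time polynomial in $n$, $D$, $|\Sigma|$, $1/\mu$, $1/\varepsilon$, and $\log(1/\delta)$.*

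We prove the theorem with the parameters

$$N=nkD,\qquad \gamma_{min}=\frac{\varepsilon}{4kD},\qquad \eta=\min\{\gamma_{min},\,\mu/4\},\qquad \beta=\frac{\varepsilon}{2ND\ln(1/\gamma_{min})},$$

$$m_0=\left\lceil\frac{\ln(5Nk^D/\delta)}{2\eta^2}\right\rceil,\qquad m=\left\lceil\frac{2Nm_0}{\beta}\right\rceil .$$

Here $\eta$ is the accuracy required of a heavy node, and $\beta$ is the probability below which a transition may be neglected. Up to logarithmic factors,

$$m=\tilde O\big(n^2k^2D^4\varepsilon^{-1}\max\{\mu^{-2},\,k^2D^2\varepsilon^{-2}\}\big),$$

which is within the bound stated in [11].

### 5.1. Motivating Discussion

It is tempting to assume that the tests in the earlier levels were correct and then apply Hoeffding's inequality in the next level. This is not valid, because conditioning on the outcome of a test biases the continuations that it examined.

We instead use the target to write down the sets of strings that the heavy nodes *should* hold. Their definition does not mention the algorithm, so their statistics can be bounded without conditioning on any test. The claim that the algorithm finds these sets is then deterministic.

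### 5.2. A Good Sample—Formal Definitions

A *move* of level $d\ge1$ is a triple $t=(d,q,\sigma)$, with $\sigma\in\Sigma$, such that $M$ has positive probability of emitting $\sigma$ from $q$ as its $d$th symbol. Denote this probability by $P^M(t)$. A string generated in this way *takes* $t$, and the *head* of $t$ is $\tau(q,\sigma)$. We add one move of level $0$, which has head $q_0$ and is taken by every string. All levels are less than $D$, so there are at most $N$ moves.

**Pruning the sample.** Proceed in rounds $d=0,\dots,D-1$. For each move $t$ of level $d$, let $B_t$ be the set of sample strings that take $t$ and have not yet been discarded. If $|B_t|\ge m_0$, call $t$ *kept*. Otherwise call $t$ *cut*, and discard the strings of $B_t$.

The move of level $0$ is kept, since $m\ge m_0$. The pruning has two properties.

* **(P1)** The first $d$ symbols of the sample strings determine which members of $S$ lie in $B_t$, for every move $t$ of level $d$. Indeed, $\tau$ is deterministic, so rounds $0,\dots,d$ consult no other symbols.
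* **(P2)** A cut move is taken by fewer than $Nm_0$ sample strings. Indeed, every sample string that takes it is discarded, either there or earlier, and each of the at most $N$ moves discards fewer than $m_0$ strings.

Call a nonempty set $B$ of sample strings *$(d,q)$-typical* if, for every string $s$, the fraction of $B$ that continues with $s$ after the first $d$ symbols differs from $P^M_q(s)$ by less than $\eta$.

**Definition 5.1.** The sample is *good* if

1. for every kept move $t$, of level $d$ and with head $q$, the set $B_t$ is $(d,q)$-typical;
2. every cut move $t$ has $P^M(t)<\beta$.

**Lemma 5.1.** *The sample is good with probability at least $1-\delta$.*

The two conditions follow from (P1) and (P2), respectively, by Hoeffding's inequality.

Next, let $U(d,q)$ be the union of the sets $B_t$ over the kept moves $t$ of level $d$ with head $q$. Equivalently, it consists of the sample strings that survive round $d$ and whose first $d$ symbols lead to $q$.

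**Lemma 5.2.** *Suppose that the sample is good, and let $0\le d<D$. Once level $d$ is processed, it has one heavy node $v(d,q)$ for each nonempty $U(d,q)$, and no other heavy nodes. This node holds $U(d,q)$, which is $(d,q)$-typical. For each kept move $(d,q,\sigma)$, the $\sigma$-edge out of $v(d-1,q)$ enters $v(d,\tau(q,\sigma))$.*

This is proved by induction on $d$. Both proofs are given in full in the Appendix.

### 5.3. Proof of Theorem 1

By Lemma 5.1 it suffices to bound the divergence for a good sample. Step 3 of the algorithm changes neither the counts of the heavy nodes nor the edges between them. Let $v=v(d,q)$ be one of the nodes of Lemma 5.2. It holds a $(d,q)$-typical set and $\eta\le\gamma_{min}$, so for every $\sigma\in\Sigma\cup\{\zeta\}$,

$$\hat\gamma(v,\sigma)\ \ge\ (1-k\gamma_{min})\Big(\frac{m_v(\sigma)}{m_v}+\gamma_{min}\Big)\ \ge\ (1-k\gamma_{min})\,\gamma(q,\sigma).\tag{1}$$

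Let $x$ be a string with $P^M(x)>0$, whose symbols $M$ emits from the states $q_0,\dots,q_{\ell-1}$, where $\ell\le D$.

If $x$ takes only kept moves, then by Lemma 5.2 its path in $\widehat M$ runs through $v(0,q_0),\dots,v(\ell-1,q_{\ell-1})$. Multiplying (1) along the path gives

$$P^{\widehat M}(x)\ge(1-k\gamma_{min})^D\,P^M(x).$$

The strings that take a cut move have total probability at most $N\beta$, because the sample is good. For these we use $P^{\widehat M}(x)\ge\gamma_{min}^D\ge\gamma_{min}^D P^M(x)$, which holds because $\hat\gamma\ge\gamma_{min}$ in levels $0,\dots,D-1$.

Combining the two cases, and using $-\ln(1-y)\le2y$ for $0\le y\le\frac12$, we obtain

$$\mathcal D_{KL}[P^M\,\|\,P^{\widehat M}]\ \le\ D\ln\frac1{1-k\gamma_{min}}+N\beta D\ln\frac1{\gamma_{min}}\ \le\ 2kD\gamma_{min}+\frac\varepsilon2\ =\ \varepsilon .$$

It remains to bound the running time. Each level has at most $m$ nodes, so it requires fewer than $m$ folds and at most $m^3$ tests. A test or a fold need only traverse two trees of size $O(mD)$, since a string that occurs in neither tree has count zero in both. The other steps take $O(kmD)$ operations. As $m$ is polynomial in the stated parameters, so is the running time. ∎

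*Remark.* It is noted without proof in [11] that rarely visited states need not be distinguishable. This follows as well, since distinguishability is used only for the heads of kept moves. A binomial variable with mean at most $a$ is at least $2a$ with probability at most $e^{-a/3}$ (see [9]). Hence a state that $M$ visits with probability at most $m_0/(2m)$ is the head of a kept move with probability at most $e^{-m_0/6}\le e^{-2m_0\eta^2}$. The union bound in the proof of Lemma 5.1 has room for $n$ more terms of this size, so all such states may be exempted from Definition 2.1.

## 6. DIRECTIONS FOR FURTHER RESEARCH

Our argument relies on the levels being processed in order on a fixed sample. It does not address the on-line algorithm of [11], or the variant used in the experiments there, which folds nodes from different levels. In that variant the count of a node can depend on later symbols, so (P1) has no direct analogue. It would be interesting to find an order of exposing the sample that plays the same role.

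## APPENDIX: PROOFS OF TECHNICAL LEMMAS

*Proof of Lemma 5.1.* Fix a move $t$, of level $d$ and with head $q$. Put $\rho=e^{-2m_0\eta^2}$, so that $\rho\le\delta/(5Nk^D)$.

Condition on the first $d$ symbols of every sample string (on the whole string if it is shorter). By (P1), this fixes which members of $S$ lie in $B_t$, and hence whether $t$ is kept. The continuations of these members are independent outputs of $M$ started at $q$. If $t$ is kept, there are at least $m_0$ of them, so by Hoeffding's inequality a given string $s$ violates typicality with probability at most $2\rho$. There are fewer than $2k^D$ strings of length at most $D$, and longer strings have frequency and probability zero. Averaging over the conditioning, $t$ violates condition 1 with probability at most $4k^D\rho$.

Now suppose that $P^M(t)\ge\beta$. If $t$ is cut, then by (P2) the fraction of the whole sample that takes $t$ is less than $Nm_0/m\le\beta/2$. By Hoeffding's inequality, this has probability at most

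$$e^{-m\beta^2/2}\le e^{-m_0N\beta}\le\rho,$$

where we used $N\beta=2k\gamma_{min}/\ln(1/\gamma_{min})\ge2\gamma_{min}^2\ge2\eta^2$.

Summing over the moves, the sample fails to be good with probability at most $N(4k^D+1)\rho\le\delta$. ∎

*Proof of Lemma 5.2.* For $d=0$, the root holds $S=U(0,q_0)$, which is typical by condition 1.

Assume the claim for $d-1$, and consider level $d$ just before it is processed. The children of light nodes are light. The $\sigma$-child of $v(d-1,q)$ holds the members of $U(d-1,q)$ whose next symbol is $\sigma$, and these form the set $B_{(d,q,\sigma)}$. Every nonempty $B_t$ of level $d$ arises in this way. Thus the heavy nodes of level $d$ hold exactly the sets $B_t$ of the kept moves of that level.

Label each heavy node by the head of its move. By condition 1, a node labeled $q$ holds a $(d,q)$-typical set. As long as this is true, we have the following.

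* Two nodes with the same label are similar, since their frequencies differ by less than $2\eta\le\mu/2$ on every string.
* Two nodes with different labels are not similar, since on a string that distinguishes the labels their frequencies differ by more than $\mu-2\eta\ge\mu/2$.

Hence a fold joins two nodes with the same label $q$, and we give the new node that label. Its frequencies are weighted averages of theirs, so it again holds a $(d,q)$-typical set.

Whatever the order of the folds, the loop therefore ends with exactly one heavy node for each label $q$, and this node holds $U(d,q)$. For a kept move $(d,q,\sigma)$, the $\sigma$-child of $v(d-1,q)$ was labeled $\tau(q,\sigma)$, so the edge into it now enters $v(d,\tau(q,\sigma))$. ∎
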